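# Clustering and Distribution Matching with Bandit Feedback on Typical Instances: Nested Hypotheses and a Critical Alphabet Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of clustering with bandit feedback when the arm distributions are drawn at random. There are $K$ arms on an alphabet of size $d+1$, and an unknown partition from a given family specifies which arms share a distribution. Yavas, Huang, Tan, and Scarlett found the asymptotically optimal number of pulls at each instance, provided that no partition in the family refines another. This condition excludes an unknown number of clusters or matches. We average the error probability and the number of pulls over a prior with positive continuous densities, and we treat every family of partitions. At error probability $\delta$, the optimal number of pulls has order $\log\frac1\delta$, $\log^2\frac1\delta$, or $\delta^{-2/k}$ for a positive integer $k$. The regime and the exponent depend only on $d$ and on the joins of pairs of partitions. We find the exact leading constant in both logarithmic regimes. For matching pairs, odd arm identification, and $N$-ary clustering, the critical alphabet size is three. An unknown number of clusters costs $\Theta(\delta^{-2/d})$ pulls. We also determine the order of the optimal fixed-budget error probability for every family, with an exact constant in a class that includes unknown numbers of clusters and matches. The algorithms that approach these constants do not use the prior.

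## I. Introduction

The sequential design of experiments, initiated by Chernoff [2], asks how to choose observations so as to identify a hypothesis quickly. In multi-armed bandits this subject is known as pure exploration. The *fixed-confidence* formulation constrains the error probability and minimizes the expected number of arm pulls. The *fixed-budget* formulation constrains the number of pulls and minimizes the error probability.

Clustering is a pure exploration problem whose hypotheses are equalities between arms. A recommender may want to group users who have the same preferences, or an analyst may want to link records in two databases. In such tasks the number of groups or links is rarely known beforehand. This is a real obstacle, because samples can refute an equality between two distributions but cannot certify it.

### A. Problem Setting

We work in the framework of Yavas, Huang, Tan, and Scarlett [1]. The arms have unknown distributions on a finite alphabet $\mathcal X$. A hypothesis is a partition of the arms, and a problem is a family $\mathcal C$ of hypotheses. Four examples recur below.

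1. *Matching pairs.* Each of $M$ nominal arms has one partner among $K-M$ candidate arms.
2. *Odd arm identification* [3]. Exactly one arm differs from the others.
3. *$N$-ary clustering* [4]. The arms form exactly $N$ groups.
4. *Unknown number of clusters or matches.* The family consists of all partitions, or of all partial matchings between two groups of arms.

Assumption 1 of [1] requires that no hypothesis *dominate*, that is, refine, another. Examples 1–3 satisfy this requirement and Example 4 does not.

The requirement is necessary for an error probability below $1/2$ at every instance. An algorithm that declares the coarser hypothesis by some finite time with probability above $1/2$ does the same at nearby instances of the finer hypothesis. Those instances, however, involve a near coincidence between unrelated arms. This suggests our question: *what does clustering cost on typical instances, and what is then the price of domination?*

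### B. Instance-Wise and Prior-Averaged Guarantees

Under its Assumption 1, [1] shows that the optimal expected number of pulls at an instance $P$ is $(1+o(1))\log\frac1\delta/T^*(P)$, where $T^*(P)$ is a max–min divergence. Its algorithm builds on Track-and-Stop [5]. Without bandit feedback, Zhou et al. [6] obtain achievable error exponents for an unknown number of matches, using tests with fixed thresholds.

Averaging over a prior is classical. Schwarz [7] and Kiefer and Sacks [8] treat hypotheses that are separated, possibly by an indifference zone, and obtain logarithmic sample sizes. Lai [9] treats one-sided hypotheses without an indifference zone. For a point null and a fixed sample, Rubin and Sethuraman [10] show that moderate deviations govern the Bayes risk and produce powers of $(\log n)/n$; see also [11].

The closest bandit results concern best arm identification. Jang, Komiyama, and Yamazaki [12] show that instance-wise correct algorithms have infinite prior-averaged cost. They bound the optimal cost between $\Omega(1/\delta)$ and $O(\delta^{-1}\log\frac1\delta)$. Later work includes [13]–[15]; in particular, [13] studies the $n^{-1/2}$ fixed-budget error and the effect of abstention.

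In best arm identification, the hypotheses have full dimension and meet along hyperplanes. Clustering hypotheses can have different dimensions, can meet in any codimension, and can contain one another. These features determine the answer.

### C. Contributions

1. For every family $\mathcal C$ and every finite alphabet, we determine the order of the optimal prior-averaged number of pulls. We obtain its leading constant whenever it is polylogarithmic in $1/\delta$. Table I gives the outcome for the examples.
2. For every family, we determine the order of the optimal fixed-budget error probability. For example, take a binary alphabet and an unknown number $N$ of clusters with independent uniform parameters. The optimal error probability after $n$ pulls is
$$
(1+o(1))\,\frac{\pi}{2}\,\mathbb E\binom N2\sqrt{\frac{\log n}{n}} .
$$
The constant depends neither on the number of arms nor on the cluster sizes.
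3. We give one sampling rule for both formulations. It uses the scores of [1], but requires a different amount of evidence against each alternative, according to the dimension of that alternative.

**Table I. Optimal prior-averaged number of pulls**

| Problem | Two letters | Three letters | $d+1\ge4$ letters |
|---|---|---|---|
| Examples 1–3 | $\Theta(1/\delta)$ | $\sim C_{\rm c}\log^2\frac1\delta$ | $\sim\mathbb E[1/T^*(P)]\log\frac1\delta$ |
| Example 4 | $\Theta(1/\delta^{2})$ | $\Theta(1/\delta)$ | $\Theta(\delta^{-2/d})$ |

Section II defines the model. Section III proves the converse, and Section IV gives the algorithm and the matching upper bound. Section V evaluates the examples. The upper bound is proved in Section VI and discussed in Section VII.

## II. Problem Formulation

### A. Notation

Let $\mathcal X=\{0,\dots,d\}$ with $d\ge1$, and let $\mathcal P$ be the simplex of distributions on $\mathcal X$. Lebesgue measure on $\mathcal P$, and on vectors whose entries sum to zero, refers to coordinates $1,\dots,d$. The norm $\|\cdot\|$ is the maximum absolute value over all arms and letters. The Kullback–Leibler divergence satisfies
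$$
2\|p-q\|^2\le D(p\|q)\le\sum_{x}\frac{(p(x)-q(x))^2}{q(x)}. \tag{1}
$$

For $z\in\mathbb R_+^K$ and $B\subseteq[K]$, write $z(B)=\sum_{i\in B}z_i$ and $|z|=z([K])$. Let $\Sigma_K=\{z\in\mathbb R_+^K:|z|=1\}$, and let $\mathbf 1$ be the all-one vector. A partition $\sigma$ has $|\sigma|$ blocks. The join $\sigma\vee\sigma'$ is the finest partition that both $\sigma$ and $\sigma'$ refine.

Throughout, $L=\log\frac1\delta$. Positive constants $c,C$ may change from line to line. They may depend on $K$, $d$, the prior, and parameters declared fixed.

### B. Problem Statement

Let $\mathcal C$ be any family of at least two partitions of $[K]$. The unconstrained arms of [1] are represented by singleton blocks. For any partition $\sigma$, let
$$
\Lambda_\sigma=\{P\in\mathcal P^K:P_i=P_j\text{ whenever }i,j\text{ share a block of }\sigma\}.
$$
This closed set is a copy of $\mathcal P^{|\sigma|}$. Let $\nu_\sigma$ be its Lebesgue measure, whose total mass is at most one, and let $\Delta_\sigma(P)$ be the distance from $P$ to $\Lambda_\sigma$. A point of $\Lambda_\sigma$ is *generic* if all its entries are positive and distinct blocks carry distinct distributions. Generic points form a relatively open set of full measure.

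Nature draws $(\sigma^\star,P)$ from a prior of the form
$$
\mathbb P[\sigma^\star=\sigma,\ P\in dQ]=f_\sigma(Q)\,\nu_\sigma(dQ),\qquad\sigma\in\mathcal C .
$$

**Assumption 1.** Each $f_\sigma$ is continuous and strictly positive on $\Lambda_\sigma$.

At time $t$, an algorithm pulls an arm $A_t$ and observes $X_t\sim P_{A_t}$. The choice may be randomized and may depend on the past. At a stopping time $\tau$, the algorithm recommends $\hat\sigma\in\mathcal C$. We write $\mathbb P_P$ and $\mathbb E_P$ for a fixed instance, and $\mathbb P$ and $\mathbb E$ when the prior is included. Let $N(t)\in\mathbb N^K$ count the pulls, let $\hat P(t)$ collect the empirical distributions, and let $\mathcal L_Q(t)=\prod_{s\le t}Q_{A_s}(X_s)$.

**Definition 1.** The optimal number of pulls and the optimal error probability are
$$
S(\delta)=\inf\{\mathbb E[\tau]:\mathbb P[\hat\sigma\ne\sigma^\star]\le\delta\},\qquad
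\mathsf e(n)=\inf\{\mathbb P[\hat\sigma\ne\sigma^\star]:\tau\le n\},
$$
where the infima are over algorithms.

For distinct $\sigma,\sigma'\in\mathcal C$ with join $\mu$, we have $\Lambda_\sigma\cap\Lambda_{\sigma'}=\Lambda_\mu$. The codimensions of this intersection in $\Lambda_\sigma$ and $\Lambda_{\sigma'}$ are
$$
a=a(\sigma,\sigma')=d(|\sigma|-|\mu|),\qquad b=b(\sigma,\sigma')=d(|\sigma'|-|\mu|).
$$
They are not both zero. Optimizing over ordered pairs of distinct hypotheses, define
$$
\kappa=\min a,\qquad \beta=\min\max\{a,b\},\qquad \gamma=\max_{a\le b}\frac{2-a}{b}. \tag{2}
$$
Domination occurs exactly when $\kappa=0$, and $\gamma>0$ exactly when $\kappa\le1$.

We group the alternatives to $\sigma$ by their join with it:
$$
\mathcal C(\sigma,\mu)=\{\sigma'\in\mathcal C\setminus\{\sigma\}:\sigma\vee\sigma'=\mu\}.
$$
Let $\mathcal J_k$ consist of the pairs $(\sigma,\mu)$, with $\sigma\in\mathcal C$, for which this set is nonempty and $d(|\sigma|-|\mu|)=k$.

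For $(\sigma,\mu)\in\mathcal J_k$, choose a reference block of $\sigma$ inside each block of $\mu$. Every $P\in\Lambda_\sigma$ is then uniquely $q+u$, where $q\in\Lambda_\mu$ and $u$ vanishes on the reference blocks. The vector $u$ belongs to a space $U_{\sigma,\mu}\cong\mathbb R^k$, and
$$
\nu_\sigma(dP)=\nu_\mu(dq)\,du .
$$
When $k=0$, the measure $du$ is a unit mass at zero.

**Lemma 1.**

1. For all $P\in\mathcal P^K$, we have $\Delta_{\sigma\vee\sigma'}(P)\le2K\max\{\Delta_\sigma(P),\Delta_{\sigma'}(P)\}$.
2. If $P=q+u\in\Lambda_\sigma$ and $\sigma'\in\mathcal C(\sigma,\mu)$, then $\|u\|/(4K)\le\Delta_{\sigma'}(P)\le\|u\|$.
3. A ball of radius $\rho$ has $\nu_\sigma$-measure at most $C\rho^{d|\sigma|}$. If its center lies in $\Lambda_\sigma$ and $\rho\le1$, its measure is at least $c\rho^{d|\sigma|}$.

*Proof.* Two arms in one block of the join are linked by fewer than $K$ steps, each within a block of $\sigma$ or $\sigma'$. Each step changes the distribution by at most twice the stated maximum. Replacing every arm by a representative of its block proves part 1.

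In part 2, the upper bound holds because $q\in\Lambda_{\sigma'}$. The lower bound follows from part 1 and $\Delta_\mu(P)\ge\|u\|/2$.

In part 3, the upper bound is the volume of a cube. For the lower bound, the ball around $P$ contains $(1-\rho)P+\rho\Lambda_\sigma$. ∎

## III. A Converse (Lower) Bound

We first recall the score of [1]. For $z\in\mathbb R_+^K$, let
$$
g_P^\sigma(z)=\min_{Q\in\Lambda_\sigma}\sum_i z_iD(P_i\|Q_i).
$$
For $B\in\sigma$, put $W_B=\sum_{i\in B}z_iP_i/z(B)$; if $z(B)=0$, let $W_B$ be any $P_i$ with $i\in B$. As in [1, Lemma 2], every $Q\in\Lambda_\sigma$ satisfies
$$
\sum_i z_iD(P_i\|Q_i)=g_P^\sigma(z)+\sum_{B\in\sigma}z(B)D(W_B\|Q_B). \tag{3}
$$
The score is continuous. In $z$ it is nondecreasing, concave, and positively homogeneous, hence superadditive. By (1),
$$
g_P^\sigma(z)\ge2\Delta_\sigma(P)^2\min_i z_i. \tag{4}
$$
For an instance $P$ with true hypothesis $\sigma$, set
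$$
T^*(P)=\max_{w\in\Sigma_K}\min_{\sigma'\ne\sigma}g_P^{\sigma'}(w),\qquad
\Delta(P)=\min_{\sigma'\ne\sigma}\Delta_{\sigma'}(P).
$$

**Remark 1.** We have $\mathbb E[1/T^*(P)]<\infty$ if and only if $\kappa\ge3$. Indeed, (4) gives $T^*(P)\ge2\Delta(P)^2/K$, while (1) gives $T^*(q+u)\le C\|u\|^2$ near a generic point of an intersection. The claim follows from Lemma 1, since $\|u\|^{-2}$ is locally integrable exactly in dimensions three and higher. By [1, Theorem 1], an algorithm with error at most $\delta<1/2$ at every instance therefore has infinite average cost when $\kappa\in\{1,2\}$.

Near an intersection, the score becomes quadratic. Let $q\in\Lambda_\mu$ have positive entries, let $\sigma'$ refine $\mu$, and define
$$
h^{\sigma'}_{q,u}(z)=\frac12\sum_{B\in\sigma'}\sum_{i\in B}z_i\sum_x\frac{(u_i(x)-\bar u_B(x))^2}{q_i(x)},
$$
where $\bar u_B$ is the $z$-weighted mean on $B$. Taylor expansion gives
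$$
\rho^{-2}g^{\sigma'}_{q+\rho u}(z)\longrightarrow h^{\sigma'}_{q,u}(z)\qquad(\rho\to0). \tag{5}
$$
The convergence is uniform when $z$ and $u$ are bounded and the entries of $q$ are bounded away from zero. Here $u$ may be any collection of $K$ zero-sum vectors.

For nonzero $u\in U_{\sigma,\mu}$ and real targets $y=(y_{\sigma'})$, define the convex program
$$
V_{q,u}(y)=\min\{|z|:z\in\mathbb R_+^K,\ h^{\sigma'}_{q,u}(z)\ge y_{\sigma'}\ \text{for all }\sigma'\in\mathcal C(\sigma,\mu)\}. \tag{6}
$$
By (4), (5), and Lemma 1,
$$
h^{\sigma'}_{q,u}(\mathbf 1)\ge\frac{\|u\|^2}{8K^2},\qquad
V_{q,u}(y)\le\frac{8K^3}{\|u\|^2}\max_{\sigma'}y_{\sigma'}^+. \tag{7}
$$
Moreover, $V_{q,ru}=r^{-2}V_{q,u}$, and $V_{q,u}(y)>0$ exactly when some target is positive.

The constant for the critical case $\kappa=2$ is
$$
C_{\rm c}=\sum_{(\sigma,\mu)\in\mathcal J_2}\int_{\Lambda_\mu}\int_{\mathbb S^1}\int_0^{1/2}
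f_\sigma(q)\,V_{q,\omega}(y(s))\,ds\,d\omega\,\nu_\mu(dq),
\qquad y_{\sigma'}(s)=1-b(\sigma,\sigma')s. \tag{8}
$$
Here $d\omega$ is arc length on the Euclidean unit circle of $U_{\sigma,\mu}$. The constant for a fixed budget is
$$
C_{\rm b}=\sum_{(\sigma,\mu)\in\mathcal J_\beta}\int_{\Lambda_\mu}f_\sigma(q)\,
\operatorname{vol}\{u:V_{q,u}(y^{\rm b})>1\}\,\nu_\mu(dq),
\qquad y^{\rm b}_{\sigma'}=\tfrac d2(|\sigma|-|\sigma'|). \tag{9}
$$
Both are finite by (7). We have $C_{\rm c}>0$ when $\kappa=2$. We have $C_{\rm b}>0$ exactly when the minimum defining $\beta$ is attained by two hypotheses with different numbers of blocks.

The next lemma is the main step of the converse. It says that at distance $\rho$ from an alternative, an algorithm needs evidence of about $\log(\rho^b/\delta)$ against that alternative.

**Lemma 2.** Fix $p>0$, and consider an algorithm with $\mathbb P[\hat\sigma\ne\sigma^\star]\le\delta$. Let $\sigma'\in\mathcal C(\sigma,\mu)$, $\rho\in(0,1]$, $\ell\ge1$, and $y\in\mathbb R$. For $P\in\Lambda_\sigma$, put
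$$
F(P)=\mathbb P_P\big[\hat\sigma=\sigma,\ \tau\le\ell\rho^{-2},\ g_P^{\sigma'}(N(\tau))\le y\big].
$$
If $\rho=1$ and all entries of $P$ are at least $p$, then
$$
F(P)\le C\ell^{-1/2}+\delta\, e^{y+C\ell^{3/4}}. \tag{10}
$$
If $u\in U_{\sigma,\mu}$ has $\|u\|\le\rho$, and all entries of $q+u$ are at least $p$ for $q$ in a measurable set $\Gamma\subseteq\Lambda_\mu$, then
$$
\int_\Gamma F(q+u)\,\nu_\mu(dq)\le C\ell^{-1/2}+\delta\rho^{-b}e^{y+C\ell^{3/4}}. \tag{11}
$$

*Proof.* Let $T=\ell\rho^{-2}$. We may assume $\ell\ge4/p^2$, since the bounds are otherwise trivial for large $C$. In both cases, the instance $P$ under consideration satisfies $\Delta_{\sigma'}(P)\le\rho$.

Under $\mathbb P_P$, the processes
$$
R_{i,x}(t)=\sum_{s\le t}1\{A_s=i\}\big(1\{X_s=x\}-P_i(x)\big)
$$
are martingales with increments bounded by one. By Kolmogorov's inequality, outside an event of probability $C\ell^{-1/2}$, they are all at most $\sqrt T\ell^{1/4}$ in absolute value up to time $\min\{\tau,T\}$. Suppose that this bound holds and that the event defining $F(P)$ occurs. We use the identity
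$$
\log\frac{\mathcal L_Q(\tau)}{\mathcal L_P(\tau)}
=-\sum_iN_i(\tau)D(P_i\|Q_i)+\sum_{i,x}R_{i,x}(\tau)\log\frac{Q_i(x)}{P_i(x)}.
$$

Let $W\in\Lambda_{\sigma'}$ be the minimizer in (3) for $z=N(\tau)$. Its entries are at least $p$, and $\|W-P\|\le2\rho$. Take any $Q\in\Lambda_{\sigma'}$ with $\|Q-W\|\le T^{-1/2}$. Then $\|Q-P\|\le3\rho$, and the entries of $Q$ are at least $p/2$.

By (1) and (3), the first sum above is at most $y+C$. The second has absolute value at most $C\rho\sqrt T\ell^{1/4}=C\ell^{3/4}$. Lemma 1 therefore gives
$$
\int_{\|Q-P\|\le3\rho}\frac{\mathcal L_Q(\tau)}{\mathcal L_P(\tau)}\,\nu_{\sigma'}(dQ)\ge cT^{-d|\sigma'|/2}e^{-y-C\ell^{3/4}}.
$$
Take expectations on this event and change measure. Absorbing constants and powers of $\ell$ into the exponential, we obtain
$$
F(P)\le C\ell^{-1/2}+\rho^{-d|\sigma'|}e^{y+C\ell^{3/4}}\int_{\|Q-P\|\le3\rho}\mathbb P_Q[\hat\sigma=\sigma]\,\nu_{\sigma'}(dQ).
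$$

By Assumption 1, the last integral is at most $C\delta$ even when it is extended to all of $\Lambda_{\sigma'}$. This proves (10). For (11), put $P=q+u$ and integrate over $q$. Each $Q$ is counted for a set of $q$ of measure at most $C\rho^{d|\mu|}$, and $d|\sigma'|-d|\mu|=b$. ∎

**Corollary 1.** Fix $(\sigma,\mu)$, a compact set $\Gamma$ of generic points of $\Lambda_\mu$, a nonzero $u\in U_{\sigma,\mu}$, targets $y$, and $\eta\in(0,1)$. Consider a sequence of algorithms with errors at most $\delta$, together with $\rho\to0$ and $\ell\to\infty$, such that
$$
\liminf\ \ell^{-1}\log\big(\rho^{b(\sigma,\sigma')}/\delta\big)\ge y_{\sigma'}\qquad\text{for all }\sigma'\in\mathcal C(\sigma,\mu).
$$
Then
$$
\int_\Gamma\mathbb P_{q+\rho u}\big[\hat\sigma=\sigma,\ \tau<(1-\eta)V_{q,u}(y)\,\ell\rho^{-2}\big]\,\nu_\mu(dq)\longrightarrow0.
$$

*Proof.* On this event, $z=\rho^2N(\tau)/\ell$ is bounded by (7), and $z/(1-\eta)$ is infeasible in (6). Hence some $\sigma'$ has $h^{\sigma'}_{q,u}(z)<(1-\eta)y_{\sigma'}$, which forces $y_{\sigma'}>0$. By (5), eventually
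$$
g^{\sigma'}_{q+\rho u}(N(\tau))\le(1-\eta/2)y_{\sigma'}\ell .
$$
Apply (11), with $\rho$ and $\ell$ multiplied by constants. The contribution of this $\sigma'$ is at most $O(\ell^{-1/2})+\exp\{-\eta y_{\sigma'}\ell/2+o(\ell)\}$. ∎

**Theorem 1.** For every family $\mathcal C$ and every prior satisfying Assumption 1, the following hold as $\delta\to0$ or $n\to\infty$.

1. If $\kappa\le1$, then $S(\delta)=\Omega(\delta^{-\gamma})$.
2. If $\kappa=2$, then $S(\delta)\ge(C_{\rm c}-o(1))L^2$.
3. If $\kappa\ge3$, then $S(\delta)\ge(\mathbb E[1/T^*(P)]-o(1))L$.
4. In all cases, $\mathsf e(n)=\Omega(n^{-\beta/2})$ and $\mathsf e(n)\ge(C_{\rm b}-o(1))\big(\frac{\log n}{n}\big)^{\beta/2}$.

*Proof.* *Part 1.* Take any pair of hypotheses with $a\le b$. Fix a compact set $\Gamma$ of generic points of their intersection, with positive measure. For $q\in\Gamma$ and $\|u\|\le\rho$, the event $\tau\le\ell\rho^{-2}$ implies
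$$
g^{\sigma'}_{q+u}(N(\tau))\le\sum_iN_i(\tau)D(q_i+u_i\|q_i)\le C_0\ell .
$$
Use (11) with $y=C_0\ell$ and $\rho=(A\delta)^{1/b}$. Choose first the constant $\ell$, and then the constant $A$, so that each term in (11) is at most $\nu_\mu(\Gamma)/4$. For small $\delta$, integrating over $\|u\|\le\rho$ gives
$$
\delta+\mathbb P[\tau>\ell\rho^{-2}]\ge c\rho^a,
$$
where $c$ does not depend on $A$. Since $\delta=\rho^b/A\le\rho^a/A$, enlarging $A$ yields
$$
\mathbb P[\tau>\ell\rho^{-2}]\ge c\rho^a/2. \tag{12}
$$
Thus $\mathbb E[\tau]=\Omega(\delta^{-(2-a)/b})$. Maximize over pairs.

*Part 2.* Fix a small $\eta>0$. For each $(\sigma,\mu)\in\mathcal J_2$, consider the instances
$$
P=q+\rho\omega,\qquad q\in\Gamma_\mu,\quad\omega\in\mathbb S^1,\quad\rho=\delta^s,\quad\eta\le s\le\tfrac12-\eta,
$$
where $\Gamma_\mu$ is a compact set of generic points. A generic point determines its partition, so for each $\sigma$ these regions are disjoint once $\delta$ is small. In these coordinates,
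$$
\nu_\sigma(dP)=L\rho^2\,ds\,d\omega\,\nu_\mu(dq). \tag{13}
$$

Since $\rho^2\ge\delta^{1-2\eta}$, the integral of $\mathbb P_P[\hat\sigma\ne\sigma]$ against $ds\,d\omega\,\nu_\mu(dq)$ is $O(\delta^{2\eta})$. For each $(s,\omega)$, Corollary 1 applies with $\ell=L$ and $y=y(s)$. By bounded convergence, the integral of
$$
\mathbb P_P\big[\tau<(1-\eta)V_{q,\omega}(y(s))L\rho^{-2}\big]
$$
against the same measure tends to zero.

By (13) and the continuity of $f_\sigma$, $\liminf\mathbb E[\tau]/L^2$ is therefore at least $1-\eta$ times (8), with the integrals restricted to the chosen regions. Let $\eta\to0$, and let each $\Gamma_\mu$ exhaust the generic points.

*Part 3.* Fix a generic $P$. If $\tau\le(1-\eta)L/T^*(P)$, then some alternative has $g_P^{\sigma'}(N(\tau))\le(1-\eta)L$. By (10), the probability of stopping this early with a correct answer tends to zero. Averaging over the prior and adding the error probability gives
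$$
\mathbb P[\tau\le(1-\eta)L/T^*(P)]\to0.
$$
The claim follows because $1/T^*(P)$ is integrable and $\eta$ is arbitrary.

*Part 4.* Apply (12) to a pair with $a\le b=\beta$. If $\tau\le n$ and $\delta$ is small, it forces $n>\ell(A\delta)^{-2/\beta}$. This proves the first bound.

For the second, let $\rho=\sqrt{(\log n)/n}$ and $\ell=\log n$. It suffices to consider a subsequence of algorithms whose errors are $O(\rho^\beta)$. For $(\sigma,\mu)\in\mathcal J_\beta$, Corollary 1 then applies with $y_{\sigma'}=(\beta-b)/2=y^{\rm b}_{\sigma'}$, and $\ell\rho^{-2}=n$. Hence the error probability at $q+\rho u$ tends to one in measure on
$$
\{(q,u):q\in\Gamma_\mu,\ (1-\eta)V_{q,u}(y^{\rm b})>1\}.
$$
These sets are bounded by (7), so the corresponding regions of instances are eventually disjoint. Integrate with Jacobian $\rho^\beta$. Then let $\eta\to0$ and exhaust the generic points. ∎

## IV. A Tracking Strategy with Dimension-Dependent Targets and an Achievability (Upper) Bound

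The algorithm has a fixed exploration parameter $\epsilon\in(0,1)$. For fixed confidence it also has a cost parameter $\lambda\in(0,1)$. We set
$$
(\ell,\phi(t))=
\begin{cases}
\big(L,\ \log\frac1{\lambda t}\big)&\text{for fixed confidence},\\
(\log n,\ 0)&\text{for a fixed budget }n.
\end{cases}
$$

**Mixture likelihoods.** Let $N_{B,x}(t)$ count the occurrences of $x$ among pulls of arms in $B$, and let $N_B(t)=\sum_xN_{B,x}(t)$. Define
$$
m_\sigma(t)=\int_{\Lambda_\sigma}\mathcal L_Q(t)\,\nu_\sigma(dQ)=\prod_{B\in\sigma}\frac{\prod_xN_{B,x}(t)!}{(N_B(t)+d)!}.
$$

**Working hypothesis.** Let $\tilde\sigma(t)$ minimize $t\,\Delta_\sigma(\hat P(t))^2+|\sigma|\sqrt\ell$ over $\sigma\in\mathcal C$.

**Allocation.** Define the targets
$$
Y_t(\sigma,\sigma')=\phi(t)+\tfrac d2(|\sigma|-|\sigma'|)\log t .
$$
The second term is the dimension penalty of Schwarz [16]. Solve the convex program
$$
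\min\{|z|:z\in\mathbb R_+^K,\ g^{\sigma'}_{\hat P(t)}(z)\ge Y_t(\tilde\sigma(t),\sigma')\ \text{for all }\sigma'\ne\tilde\sigma(t)\}, \tag{14}
$$
and put $w(t+1)=z/|z|$. Use $w(t+1)=\mathbf 1/K$ if some arm has not been pulled, if (14) is infeasible, or if its solution is zero.

**Sampling.** Put $\tilde w(t)=(1-\epsilon)w(t)+\epsilon\mathbf 1/K$, and pull an arm maximizing $\sum_{s\le t}\tilde w_i(s)-N_i(t-1)$. This is the C-tracking rule. For any sequence in $\Sigma_K$, it keeps each count within $K-1$ of the corresponding cumulative sum [5, Lemma 15]. Thus, coordinatewise,
$$
N(t)\ge(1-\epsilon)\sum_{s\le t}w(s)+\Big(\frac{\epsilon t}K-K\Big)\mathbf 1. \tag{15}
$$

**Stopping and recommendation.** For fixed confidence, let $\hat\sigma(t)$ maximize $m_\sigma(t)$. Stop at
$$
\tau=\inf\{t\ge1:m_{\sigma'}(t)\le\lambda t\,m_{\hat\sigma(t)}(t)\ \text{for all }\sigma'\ne\hat\sigma(t)\}, \tag{16}
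$$
and recommend $\hat\sigma(\tau)$. Comparing a posterior risk with the accumulated sampling cost is an idea of Bickel and Yahav [17]; related boundaries appear in [9].

For a fixed budget, make $n$ pulls and recommend a maximizer of
$$
m_\sigma(n)\,(\log n)^{-dK|\sigma|}. \tag{17}
$$
All ties are broken deterministically.

**Theorem 2.** For every family $\mathcal C$ and every prior satisfying Assumption 1, the algorithm has the following properties.

1. If $\kappa\le1$ and $\lambda=c_0\delta^{1+\gamma}$ for a sufficiently small constant $c_0$, then $\mathbb E[\tau]=O(\delta^{-\gamma})$.
2. If $\kappa=2$ and $\lambda=\delta L^{-dK-2}$, then $\mathbb E[\tau]\le(1-\epsilon)^{-1}(C_{\rm c}+o(1))L^2$.
3. If $\kappa\ge3$ and $\lambda=\delta L^{-dK-2}$, then $\mathbb E[\tau]\le(1-\epsilon)^{-1}(\mathbb E[1/T^*(P)]+o(1))L$.
4. With budget $n$, the error probability is at most $(1-\epsilon)^{-\beta/2}(C_{\rm b}+o(1))\big(\frac{\log n}n\big)^{\beta/2}$. It is $O(n^{-\beta/2})$ if $C_{\rm b}=0$.

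In parts 1–3, the error probability is at most $\delta$ for all sufficiently small $\delta$.

*Proof.* See Section VI. ∎

Since $\epsilon$ is arbitrary, Theorems 1 and 2 together give
$$
S(\delta)=
\begin{cases}
\Theta(\delta^{-\gamma}),&\kappa\le1,\\
(C_{\rm c}+o(1))\log^2\frac1\delta,&\kappa=2,\\
\big(\mathbb E[1/T^*(P)]+o(1)\big)\log\frac1\delta,&\kappa\ge3,
\end{cases}
\tag{18}
$$
and
$$
\mathsf e(n)=
\begin{cases}
(C_{\rm b}+o(1))\big(\frac{\log n}n\big)^{\beta/2},&C_{\rm b}>0,\\
\Theta(n^{-\beta/2}),&C_{\rm b}=0.
\end{cases}
\tag{19}
$$

By (2), every positive $\gamma$ has the form $2/k$ for a positive integer $k$. Each such value occurs: take $d=1$ and $K=k+1$, and let $\mathcal C$ consist of the one-block and all-singleton partitions. The prior enters the algorithm only through $c_0$ in part 1.

## V. Examples

In Examples 1 and 2, assume $K\ge3$. In Example 3, assume $2\le N<K$. Within each of these families, all hypotheses have the same number of blocks, so $a=b\ge d$. Each family also contains two hypotheses whose join merges just two blocks. Hence $\kappa=\beta=d$, which gives the first row of Table I and $\mathsf e(n)=\Theta(n^{-d/2})$.

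In Example 4, one hypothesis is obtained from another by merging two blocks. For any family with this property, $\kappa=0$, $\beta=d$, and $\gamma=2/d$. This gives the second row.

To evaluate the constants, let $\sigma^\star$ have any distribution with full support on $\mathcal C$. Given $\sigma^\star$, draw the distributions of its blocks independently and uniformly from $\mathcal P$.

**Corollary 2.** For this prior, the following hold.

1. If $|\mathcal X|=3$, then
$$
C_{\rm c}=
\begin{cases}
\dfrac{32\pi^2}{105}\Big(\dbinom M2+M(K-2M)\Big)&\text{for matching pairs},\\[2ex]
\dfrac{8\pi^2}{105}\Big(1+\sqrt{\dfrac{K-1}{K-2}}\Big)^2&\text{for odd arm identification}.
\end{cases}
$$
2. Let $\deg(\sigma)$ count the hypotheses in $\mathcal C$ obtained by merging two blocks of $\sigma$. If this count is not identically zero, then
$$
\mathsf e(n)\sim A_d\,\mathbb E[\deg(\sigma^\star)]\Big(\frac{\log n}n\Big)^{d/2},\qquad
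A_d=\frac{(d!)^2(4\pi d)^{d/2}\,\Gamma(3/2)^{d+1}}{\Gamma(1+d/2)\,\Gamma(3(d+1)/2)},
$$
where $\Gamma(\cdot)$ is the gamma function. In particular, $A_1=\pi/2$. For the family of all partitions, $\deg(\sigma)=\binom{|\sigma|}2$.

*Proof.* Suppose that $\mu$ merges the blocks $B_1,B_2$ of $\sigma$. Let $p$ be their common distribution under $q$, and let $v$ be the difference between their values under $u$. With $J_p(v)=\sum_xv(x)^2/p(x)$,
$$
h^{\sigma'}_{q,u}(z)=\tfrac12J_p(v)\,\psi_{\sigma'}(z),\qquad
\psi_{\sigma'}(z)=\sum_{B\in\sigma'}\frac{z(B\cap B_1)\,z(B\cap B_2)}{z(B\cap B_1)+z(B\cap B_2)},
$$
where $0/0=0$. Suppose that all positive targets have the same value $y$. Then $V=2y\chi/J_p(v)$, where $\chi$ is the least $|z|$ such that $\psi_{\sigma'}(z)\ge1$ for the alternatives with positive targets. Since $\psi_{\sigma'}(z)\le|z|/4$, we have $\chi\ge4$.

The quadratic form $J_p$ has determinant $1/\prod_xp(x)$. Integrating $f_\sigma$ over the unmerged blocks leaves $(d!)^2\mathbb P[\sigma^\star=\sigma]$. Finally,
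$$
\int_{\mathcal P}\prod_x\sqrt{p(x)}\,dp=\frac{\Gamma(3/2)^{d+1}}{\Gamma(3(d+1)/2)}, \tag{20}
$$
which equals $2\pi/105$ for $d=2$.

In part 1, all targets equal $1-2s$, whose integral over $[0,1/2]$ is $1/4$. Also $\int_{\mathbb S^1}J_p(\omega)^{-1}d\omega=2\pi\prod_x\sqrt{p(x)}$. Thus
$$
C_{\rm c}=\frac{8\pi^2}{105}\sum_{(\sigma,\mu)\in\mathcal J_2}\mathbb P[\sigma^\star=\sigma]\,\chi(\sigma,\mu).
$$
For matching, $\mu$ merges either two pairs, or a pair and an unmatched candidate. Each such merger has one alternative, and equal weights on the newly paired arms give $\chi=4$.

For the odd arm, symmetry and concavity allow equal weights on the ordinary arms. Let $z_0$ be the weight of the odd arm and $z_1$ the total weight of the others. The constraint is $1/z_0+\frac{K-1}{K-2}/z_1\le1$, and Cauchy–Schwarz gives $\chi=\big(1+\sqrt{(K-1)/(K-2)}\big)^2$.

In part 2, the only alternative that can have a positive target is $\mu$ itself. If $\mu\in\mathcal C$, its target is $d/2$ and $\chi=4$. The set $\{V>1\}$ is then the ellipsoid $\{J_p(v)<4d\}$. Integrating its volume using (20) gives $A_d$. ∎

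## VI. Proof of Theorem 2

Section VI-A bounds the overlap between two mixtures. Section VI-B bounds the error probability and settles the power-law case. Section VI-C shows that the sampling rule attains the local program (6). The last two subsections integrate this result over the prior.

For the analysis, let the sampling rule continue after stopping. Put $\mathbb M_\sigma=\int\mathbb P_Q\,\nu_\sigma(dQ)$. Because sampling is deterministic, a possible history of length $t$ has $\mathbb P_Q$-probability $\mathcal L_Q(t)$ and $\mathbb M_\sigma$-measure $m_\sigma(t)$.

### A. Overlap of the Mixtures

By (15), every arm has at least $\epsilon t/(2K)$ pulls once $t\ge2K^2/\epsilon$. Let $\bar P(t)$ collect the empirical distributions of the first $\lceil\epsilon t/(2K)\rceil$ outcomes of each arm. For smaller $t$, let it be a fixed point of $\mathcal P^K$. It is a function of the history up to time $t$, and Hoeffding's inequality gives
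$$
\mathbb P_Q[\|\bar P(t)-Q\|\ge r]\le Ce^{-ctr^2} \tag{21}
$$
for all $Q$, $t\ge1$, and $r\ge0$. The constants here and in the next two lemmas do not depend on $\lambda$, $\delta$, or $n$.

**Lemma 3.** For distinct $\sigma,\sigma'\in\mathcal C$ and all $\theta\in(0,1)$, $\xi>0$, and $t\ge1$,
$$
\mathbb M_\sigma[m_{\sigma'}(t)\ge\xi m_\sigma(t)]\le C\,[\theta(1-\theta)]^{-dK/2}\;t^{-a/2}\big(\xi\,t^{(b-a)/2}\big)^{-\theta}.
$$

*Proof.* Partition $\mathcal P^K$ by a grid of mesh $t^{-1/2}$, and choose a point $P_A$ in each nonempty cell $A$. By (21),
$$
\mathbb P_Q[\bar P(t)\in A]\le Ce^{-ct\|Q-P_A\|^2}.
$$
Bound half of the exponent using $\|Q-P_A\|\ge\Delta_\sigma(P_A)$, and integrate the other half using Lemma 1. This gives
$$
\mathbb M_\sigma[\bar P(t)\in A]\le Ct^{-d|\sigma|/2}e^{-ct\Delta_\sigma(P_A)^2},
$$
and likewise for $\sigma'$.

Let $\mu=\sigma\vee\sigma'$. Hölder's inequality within each cell, followed by part 1 of Lemma 1, yields
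$$
\sum_{\text{histories}}m_\sigma^{1-\theta}m_{\sigma'}^\theta
\le Ct^{-\frac d2((1-\theta)|\sigma|+\theta|\sigma'|)}\sum_Ae^{-c\theta(1-\theta)t\Delta_\mu(P_A)^2}.
$$
The set $\Lambda_\mu$ is covered by $Ct^{d|\mu|/2}$ balls of radius $t^{-1/2}$. For $R\ge1$, at most $CR^{dK}t^{d|\mu|/2}$ cells therefore satisfy $\Delta_\mu(P_A)\le Rt^{-1/2}$. Summing over shells bounds the last sum by $C[\theta(1-\theta)]^{-dK/2}t^{d|\mu|/2}$.

The measure in the statement is at most $\xi^{-\theta}\sum m_\sigma^{1-\theta}m_{\sigma'}^\theta$, which completes the proof. ∎

**Lemma 4.** For $P\in\Lambda_\sigma$, $\sigma'\ne\sigma$, $\xi>0$, and $t\ge1$,
$$
m_\sigma(t)\ge ct^{-dK}\mathcal L_P(t) \tag{22}
$$
and
$$
\mathbb P_P[m_{\sigma'}(t)\ge\xi m_\sigma(t)]\le C\xi^{-1/2}t^{dK/2}e^{-ct\Delta_{\sigma'}(P)^2}. \tag{23}
$$

*Proof.* Every $Q\in\frac t{t+1}P+\frac1{t+1}\Lambda_\sigma$ satisfies $\mathcal L_Q(t)\ge e^{-1}\mathcal L_P(t)$. This set has measure at least $ct^{-dK}$, which proves (22).

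By (22) and Markov's inequality, the probability in (23) is at most $C\xi^{-1/2}t^{dK/2}\sum\sqrt{\mathcal L_Pm_{\sigma'}}$, where the sum is over histories. Let $\mathcal E=\{\|\bar P(t)-P\|\le\Delta_{\sigma'}(P)/2\}$. Cauchy–Schwarz on $\mathcal E$ and on its complement gives
$$
\sum\sqrt{\mathcal L_Pm_{\sigma'}}\le\mathbb M_{\sigma'}[\mathcal E]^{1/2}+\mathbb P_P[\mathcal E^{\rm c}]^{1/2}.
$$
On $\mathcal E$, the point $\bar P(t)$ is at distance at least $\Delta_{\sigma'}(P)/2$ from $\Lambda_{\sigma'}$. Thus (21) bounds both terms. ∎

### B. Error Probability and the Power-Law Case

The rule (16) has two useful consequences. First, for *every* $\sigma\in\mathcal C$ and $t\ge1$,
$$
\tau>t\quad\Longrightarrow\quad\lambda t<1\ \text{ and }\ m_{\sigma'}(t)>\lambda t\,m_\sigma(t)\ \text{ for some }\sigma'\ne\sigma. \tag{24}
$$
For $\sigma=\hat\sigma(t)$, this follows directly from (16). For any other $\sigma$, take $\sigma'=\hat\sigma(t)$.

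Second, summing the inequality in (16) over stopped histories and using Assumption 1 gives
$$
\mathbb P[\hat\sigma\ne\sigma^\star]\le C\sum_{\sigma'}\mathbb M_{\sigma'}[\hat\sigma\ne\sigma']
\le C\lambda\sum_\sigma\int\tau\,d\mathbb M_\sigma\le C\lambda\,\mathbb E[\tau]. \tag{25}
$$

Now suppose that $\kappa\le1$. We claim that
$$
\mathbb E[\tau]\le C\lambda^{-\gamma/(1+\gamma)}. \tag{26}
$$
By (24), it suffices to bound, for each ordered pair,
$$
\sum_{1\le t<1/\lambda}\mathbb M_\sigma[m_{\sigma'}(t)\ge\lambda t\,m_\sigma(t)].
$$
Put $k=1+(b-a)/2$. Lemma 3 bounds each summand by $C_\theta t^{-a/2}(\lambda t^k)^{-\theta}$. There are three cases.

*Case $a\le1$ and $a\le b$.* Put $t_*=\lambda^{-1/k}$. For $t\le t_*$, choose $\theta=1/(4k)$, and note that $a/2+1/4<1$. For $t>t_*$, choose $\theta=3/4$, and note that $a/2+3k/4>1$. Each of the two sums is then at most
$$
Ct_*^{1-a/2}=C\lambda^{-(2-a)/(2-a+b)}\le C\lambda^{-\gamma/(1+\gamma)}.
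$$

*Case $a\ge2$.* On the range of summation, $\lambda t^k\ge\lambda^{1+|k|}$. Taking $\theta$ small bounds the sum by $O(\lambda^{-\eta})$ for any prescribed $\eta>0$.

*Case $(a,b)=(1,0)$.* The same choice gives $O(\lambda^{-1/2-\eta})$. The reversed pair shows that $\gamma=2$, so this is within the required bound $O(\lambda^{-2/3})$.

This proves (26). By (25), the error probability is at most $C\lambda^{1/(1+\gamma)}$. Taking $\lambda=c_0\delta^{1+\gamma}$ with $c_0$ small proves part 1 of Theorem 2.

In parts 2 and 3, (25) shows that the error bound follows from the stated bounds on $\mathbb E[\tau]$.

### C. Convergence of the Sampling Rule

Consider a sequence of runs with $\ell\to\infty$, under instances $P\in\Lambda_\sigma$ of one of two kinds.

**(A)** The instance is $P=q+\rho u$ with $\rho\to0$. Here $(\sigma,\mu)\in\mathcal J_k$ for some $k\ge1$, the point $q\in\Lambda_\mu$ is fixed and generic, and $u\in U_{\sigma,\mu}$ is fixed. We require $u$ to take distinct values on the blocks of $\sigma$ inside each block of $\mu$, which holds for almost every $u$. Put $\mathcal N=\mathcal C(\sigma,\mu)$ and $H^{\sigma'}=h^{\sigma'}_{q,u}$. Let $\mathcal F$ consist of the hypotheses that do not refine $\mu$.

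**(B)** The instance $P$ is fixed and generic, $\kappa>0$, and $\rho=1$. Put $\mathcal N=\mathcal C\setminus\{\sigma\}$, $H^{\sigma'}=g_P^{\sigma'}$, and $\mathcal F=\varnothing$.

In both cases, put $T=\ell\rho^{-2}$. For $\sigma'\in\mathcal N$, we have $H^{\sigma'}(\mathbf 1)>0$. For $\sigma'\in\mathcal F$, the distance $\Delta_{\sigma'}(P)$ stays bounded away from zero.

**Lemma 5.** Suppose that each $Y_t(\sigma,\sigma')/\ell$ converges to a finite limit $y_{\sigma'}$, uniformly for $t/T$ in compact subsets of $(0,\infty)$. Suppose also that $Y_t(\sigma,\sigma')\le0$ for $\sigma'\notin\mathcal N\cup\mathcal F\cup\{\sigma\}$. Let
$$
V=\min\{|z|:H^{\sigma'}(z)\ge y_{\sigma'}\ \text{for all }\sigma'\in\mathcal N\}.
$$
For every $v>V/(1-\epsilon)$, there is $\eta>0$ such that, with probability tending to one,
$$
\log\frac{m_\sigma(t)}{m_{\sigma'}(t)}\ge\phi(t)+\eta\ell
\qquad\text{at }t=\lfloor vT\rfloor,\ \text{for all }\sigma'\in\mathcal N\cup\mathcal F .
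$$

*Proof.* Add a small multiple of $\mathbf 1$ to an optimizer for $V$. This gives a vector $z^*$ with positive coordinates such that
$$
V':=|z^*|<(1-\epsilon)v,\qquad H^{\sigma'}(z^*)>y_{\sigma'}\quad(\sigma'\in\mathcal N).
$$
Choose $\zeta>0$ with $(1-\epsilon)(v-\zeta)>V'$. By Kolmogorov's inequality and (15), with probability tending to one,
$$
\|\hat P(t)-P\|\le\ell^{1/8}T^{-1/2}=o(\rho)\qquad\text{for all }t\in[\zeta T,vT]. \tag{27}
$$
We work on this event and in this time interval.

*Step 1: the working hypothesis is correct.* We have $t\Delta_\sigma(\hat P(t))^2\le v\ell^{1/4}$. A hypothesis that does not refine $\sigma$ joins two arms whose distributions differ by at least $c\rho$, so its distance term is at least $c\ell$. A strict refinement pays an additional penalty of at least $\sqrt\ell$. Hence $\tilde\sigma(t)=\sigma$ for large $\ell$.

*Step 2: each allocation is nearly optimal.* By (27), together with (5) in case (A) and continuity in case (B),
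$$
\ell^{-1}g^{\sigma'}_{\hat P(t)}(Tz)\longrightarrow H^{\sigma'}(z)\qquad(\sigma'\in\mathcal N), \tag{28}
$$
uniformly in $t$ and in bounded $z$. For $\sigma'\in\mathcal F$, (4) gives $g^{\sigma'}_{\hat P(t)}(Tz^*)\ge cT$, and $T/\ell\to\infty$. The remaining targets are nonpositive. Thus $Tz^*$ is feasible in (14), whose value is consequently at most $TV'$. Homogeneity and (28) now give
$$
V'H^{\sigma'}(w(t+1))\ge y_{\sigma'}^+-o(1)\qquad(\sigma'\in\mathcal N),
$$
uniformly in $t$.

*Step 3: the allocations accumulate.* Let $t=\lfloor vT\rfloor$. By (15), (28), and superadditivity, for $\sigma'\in\mathcal N$,
$$
\ell^{-1}g^{\sigma'}_{\hat P(t)}(N(t))
\ge\frac{(1-\epsilon)(v-\zeta)}{V'}\,y_{\sigma'}^++\frac{\epsilon v}KH^{\sigma'}(\mathbf 1)-o(1).
$$
For $\sigma'\in\mathcal F$, the left side tends to infinity by (4) and (15). Therefore, for some $\eta>0$ and all large $\ell$,
$$
g^{\sigma'}_{\hat P(t)}(N(t))\ge Y_t(\sigma,\sigma')+2\eta\ell\qquad(\sigma'\in\mathcal N\cup\mathcal F). \tag{29}
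$$

*Step 4: scores determine the mixtures.* For any hypothesis $\sigma''$, identity (3) gives
$$
m_{\sigma''}(t)=\mathcal L_{\hat P(t)}(t)\,e^{-g^{\sigma''}_{\hat P(t)}(N(t))}\prod_{B\in\sigma''}\int_{\mathcal P}e^{-N_B(t)D(W_B\|p)}\,dp,
$$
where $W_B$ is the pooled empirical distribution of $B$. The entries of $W_B$ are bounded away from zero, and $N_B(t)=\Theta(t)$. By (1), each integral is $\Theta(t^{-d/2})$. Also, $g^\sigma_{\hat P(t)}(N(t))=O(\ell^{1/4})$ by (1) and (27). Hence
$$
\log\frac{m_\sigma(t)}{m_{\sigma'}(t)}=g^{\sigma'}_{\hat P(t)}(N(t))-\tfrac d2(|\sigma|-|\sigma'|)\log t+O(\ell^{1/4}).
$$
Combining this with (29) proves the lemma. ∎

### D. Expected Stopping Time in the Logarithmic Cases

Let $\kappa\ge2$ and $\lambda=\delta L^{-dK-2}$. By (23) and (24),
$$
\mathbb P_P[\tau>t]\le e^{CL-ct\Delta(P)^2}, \tag{30}
$$
and $\tau\le\lceil1/\lambda\rceil$. Summing the tail gives, for a suitable constant $C_1$ and uniformly in $P$,
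$$
\mathbb E_P\Big[\Big(\tau-\frac{C_1L}{\Delta(P)^2}\Big)^+\Big]\le\frac C{\Delta(P)^2},\qquad
\mathbb E_P[\tau]\le C\min\Big\{\frac L{\Delta(P)^2},\frac1\lambda\Big\}. \tag{31}
$$

Suppose that Lemma 5 applies and that $\mathcal N\cup\mathcal F=\mathcal C\setminus\{\sigma\}$. Its conclusion and (24) give $\mathbb P_P[\tau>vT]\to0$. Since $\Delta(P)\ge c\rho$, the first bound in (31) turns this into
$$
\limsup\ \frac{\rho^2}L\,\mathbb E_P[\tau]\le\frac V{1-\epsilon}. \tag{32}
$$

*1) The case $\kappa\ge3$.* Use (B). All limiting targets equal one, so $V=1/T^*(P)$. By (31), $\mathbb E_P[\tau]/L\le C\Delta(P)^{-2}$, which is integrable as in Remark 1. The reverse Fatou lemma and (32) prove part 3.

*2) The case $\kappa=2$.* Cover $\Lambda_\sigma$ by the finitely many regions
$$
\mathcal R_\mu=\{P:\Delta(P)=\Delta_{\sigma'}(P)\ \text{for some }\sigma'\in\mathcal C(\sigma,\mu)\}.
$$
On $\mathcal R_\mu$, Lemma 1 gives $\Delta(q+u)\ge\|u\|/(4K)$. If $\Lambda_\mu$ has codimension at least three in $\Lambda_\sigma$, this region contributes $O(L)$ to $\mathbb E[\tau]$, by (31).

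For $(\sigma,\mu)\in\mathcal J_2$, write $u=\rho\omega$ with $\omega\in\mathbb S^1$. The range $\rho\ge1$ contributes $O(L)$. The range $\rho\le\sqrt\delta$ contributes at most
$$
C\int_0^{\sqrt\delta}\min\{L\rho^{-2},\lambda^{-1}\}\,\rho\,d\rho=O(L\log L).
$$
In the remaining range, put $\rho=\delta^s$ and $P=q+\rho\omega$. By (13), its contribution is
$$
L^2\int_{\Lambda_\mu}\int_{\mathbb S^1}\int_0^{1/2}1\{P\in\mathcal R_\mu\}\,f_\sigma(P)\,\frac{\rho^2}L\,\mathbb E_P[\tau]\,ds\,d\omega\,\nu_\mu(dq).
$$
The integrand is bounded by (31).

For almost every $(q,\omega,s)$, we are in case (A). Every $\sigma'\ne\sigma$ that refines $\mu$ belongs to $\mathcal N$, since otherwise $a(\sigma,\sigma')<2$. When $t=\Theta(T)$, we have $(\log t)/L\to2s$, and so
$$
Y_t(\sigma,\sigma')/L\longrightarrow1-2s+(a-b)s .
$$
For $\sigma'\in\mathcal N$, we have $a=2$, and this limit is $y_{\sigma'}(s)$. The reverse Fatou lemma and (32) prove part 2.

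### E. Error Probability with a Fixed Budget

Let $\rho=\sqrt{(\log n)/n}$. By (17), recommending $\sigma'$ when $\sigma$ is true requires
$$
m_{\sigma'}(n)\ge\xi m_\sigma(n),\qquad\xi=(\log n)^{dK(|\sigma'|-|\sigma|)}.
$$

If $|\sigma'|=|\sigma|$, then $a=b\ge\beta$. Lemma 3 with $\theta=1/2$ bounds this contribution by $O(n^{-\beta/2})$.

If $|\sigma'|>|\sigma|$, then $b\ge\beta$. Apply Lemma 3 with $\theta=1-1/\log n$. For large $n$, the contribution is at most
$$
C(\log n)^{dK/2}\xi^{-1/2}n^{-b/2}=O(n^{-\beta/2}).
$$

Finally, suppose that $|\sigma'|<|\sigma|$, so that $a\ge\beta$. By (23), instances with $\Delta_{\sigma'}(P)\ge R\rho$ contribute $O(n^{-\beta})$ if the constant $R$ is large enough. The other instances have prior mass $O(\rho^a)$. Pairs with $a>\beta$ therefore contribute $o(n^{-\beta/2})$. If $C_{\rm b}=0$, no other pairs remain, and the total error is $O(n^{-\beta/2})$.

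Otherwise, group the remaining pairs by $(\sigma,\mu)\in\mathcal J_\beta$. Their contribution is at most
$$
\rho^\beta\sum_{(\sigma,\mu)\in\mathcal J_\beta}\int_{\Lambda_\mu}\int_{\|u\|\le4KR}
f_\sigma(q+\rho u)\,\mathbb P_{q+\rho u}[\hat\sigma\in\mathcal C(\sigma,\mu)]\,du\,\nu_\mu(dq),
$$
where the integrand is zero outside $\Lambda_\sigma$.

For almost every $(q,u)$, Lemma 5 applies in case (A), with $T=n$ and $y=y^{\rm b}$. To check its second assumption, consider an alternative that refines $\mu$ but is not in $\mathcal N$. It has $a<\beta$, hence $b\ge\beta>a$, so its target is nonpositive.

If $V_{q,u}(y^{\rm b})<1-\epsilon$, take $v=1$ in the lemma. The margin $\eta\log n$ eventually exceeds the $O(\log\log n)$ penalty in (17), so the integrand tends to zero. By homogeneity of $V$,
$$
\operatorname{vol}\{u:V_{q,u}(y^{\rm b})\ge1-\epsilon\}=(1-\epsilon)^{-\beta/2}\operatorname{vol}\{u:V_{q,u}(y^{\rm b})>1\}.
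$$
The reverse Fatou lemma proves part 4 and completes the proof of Theorem 2. ∎

## VII. Discussions

### A. Behavior at a Fixed Instance

When $\kappa\ge2$, the algorithm also performs well at each generic instance. Case (B) of (32) gives
$$
\limsup_{\delta\to0}\frac{\mathbb E_P[\tau]}L\le\frac1{(1-\epsilon)T^*(P)},
$$
which is the rate of [1] up to the exploration factor.

Its error probability at that instance is $o(\delta)$. Indeed, (16) and (22) give $\mathcal L_P(\tau)\le C\lambda\tau^{dK+1}m_{\hat\sigma}(\tau)$ on every erroneous stopped history. Summing shows that an error by time $t$ has probability at most $C\lambda t^{dK+1}$. Take $t$ to be a large multiple of $L/\Delta(P)^2$ and use (30). The resulting bound is $C\delta L^{-1}\Delta(P)^{-2dK-2}+\delta^2$. Thus the algorithm gives up uniformity of the error guarantee near the intersections. By Remark 1, this is unavoidable for a finite average cost when $\kappa=2$.

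### B. The Value of Stopping and of Adaptive Sampling

Inverting (19) shows that Examples 1–3 need a fixed budget of order $\delta^{-2/d}$. For alphabets with at least three letters, sequential stopping reduces this to a polylogarithmic quantity. Example 4 needs a fixed budget of order $\delta^{-2/d}\log\frac1\delta$, so stopping saves only a logarithmic factor there.

Adaptive sampling affects the constants. For round-robin sampling with a fixed budget, the proof of Corollary 1 applies with $z$ in (6) restricted to multiples of $\mathbf 1$. In the lower bound for part 2 of Corollary 2, the contribution of a merger of $B_1$ and $B_2$ is then multiplied by
$$
\Big(\frac K4\Big(\frac1{|B_1|}+\frac1{|B_2|}\Big)\Big)^{d/2}.
$$
This factor is $(K/2)^{d/2}$ for two singletons. The adaptive rule removes it by finding the two nearby clusters and spending almost the whole budget on them.

### C. Limitations

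We determine only the order of $S(\delta)$ when $\kappa\le1$, and only the order of $\mathsf e(n)$ when $C_{\rm b}=0$. In those cases the relevant instances provide a bounded amount of evidence, so the deterministic program (6) does not identify the constants.

All limits keep $K$ and $d$ fixed. Priors whose densities vanish or diverge at the boundary are not covered. Like the algorithm of [1], ours enumerates $\mathcal C$.

## VIII. Conclusion

We characterized the prior-averaged cost of clustering and distribution matching with bandit feedback for arbitrary families of partitions, including families with dominated hypotheses. Two codimensions govern each pair of hypotheses. The first measures how often an instance lies near the alternative, and the second measures the error incurred by disregarding the alternative there. Their balance gives the three regimes in (18) and the two in (19). Finding the remaining constants, and allowing the number of arms to grow, are natural next questions.
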